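# THE OPTIMAL CONVERGENCE EXPONENT OF STEEPEST DESCENT WITH MODIFIED STEP SIZES FOR NONLINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast steepest descent can solve a nonlinear ill-posed equation under a Hölder-type source condition of order $\nu>0$ when only its positive step sizes may be modified. We assume that $F'(x)=R(x)F'(x_0)$ on a ball, with $R$ Lipschitz continuous and $\|R(x)-I\|\le\eta$, $0<\eta<1$. If the derivative is frozen at $x_0$, the supremum of the exponents $p$ for which an error $O(k^{-p})$ can be guaranteed is
$$\Big(2-\frac2\pi\arcsin\eta\Big)\min\{\nu,\tfrac12\}.$$
If the derivative is updated and $\eta<1/\sqrt2$, the supremum is $2\min\{\nu,\frac12\}$, twice the classical exponent. Every smaller exponent is attained, at all iterates, by steps fixed in advance. No larger one can be guaranteed, even by steps that depend on the problem. For $\nu\le\frac12$, the discrepancy principle with a sufficiently large constant gives the optimal error order, and the bound on the number of iterations is reduced accordingly.

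*Key words and phrases.* nonlinear ill-posed problem; steepest descent method; frozen derivative; long steps; discrepancy principle.

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $F:D(F)\subseteq X\to Y$ be Fréchet differentiable. We consider an ill-posed equation
$$F(x)=y \tag{1.1}$$
with a solution $\hat x$. The available data $y^\delta$ satisfy $\|y-y^\delta\|\le\delta$. Methods of steepest descent type have the form $x_{k+1}=x_k+\alpha_ks_k$, $\alpha_k>0$, with either
$$s_k=-F'(x_0)^*(F(x_k)-y) \tag{1.2}$$
or
$$s_k=-F'(x_k)^*(F(x_k)-y). \tag{1.3}$$
Put $K=F'(x_0)$. We study their rate of convergence under the source condition
$$x_0-\hat x=(K^*K)^\nu v,\qquad \|v\|\le\rho,\quad \nu>0. \tag{1.4}$$

For (1.3) with constant steps, Hanke, Neubauer and Scherzer [10] proved the rate $O(k^{-\nu})$ for $\nu\le\frac12$ and small $\rho$, under a range invariance condition. For noisy data they obtained the error $O(\delta^{2\nu/(2\nu+1)})$ within $O(\delta^{-2/(2\nu+1)})$ steps. Neubauer and Scherzer [16] treated the steepest descent and minimal error steps for exact data and $\nu=\frac12$. More recent results for $\nu=\frac12$ are given in [6, 13].

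George and Sabari studied (1.2) in [7]. To reach other values of $\nu$, they changed the step in [8] to $\alpha_k=\|s_k\|^2/\|(K^*K)^qs_k\|^2$ and stated the rate $O(k^{-\nu})$ for $0<2\nu<\frac12-q$. Their approach raises the question answered here: *what is the best rate that any modification of the step size can give?*

For linear equations, momentum methods attain $O(k^{-2\nu})$ [9, 14]. For nonlinear equations, acceleration has been obtained by using such methods inside a Newton iteration [4], or by using momentum when the residual functional is locally convex [11]. Step sizes alone also accelerate gradient descent on general smooth convex functions [2], but only to a limited extent. For predetermined steps, the exponent of the function value can be raised from $1$ to $\log_2(1+\sqrt2)\approx1.27$ and no further. It can be raised only to about $1.12$ if the bound must hold at every iterate [12, 19]. We know of no earlier result in which step sizes alone improve the exponent $\nu$ under the nonlinearity conditions of [8, 10].

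We use the following assumptions $(\mathcal A)$ on a closed ball $\mathcal B\subseteq D(F)$ with centre $\hat x$ and radius $r\ge2\|x_0-\hat x\|$.

- $(\mathcal A_0)$ $\|K\|\le\frac13$.
- $(\mathcal A_1)$ $F'(x)=R(x)K$, where the bounded operators $R(x):Y\to Y$ satisfy
$$\|R(x)-R(x')\|\le L\|x-x'\|,\qquad \|R(x)-I\|\le\eta\qquad(x,x'\in\mathcal B).$$
Here $0<\eta<1$ for method (1.2), and $0<\eta<1/\sqrt2$ for method (1.3).

The first assumption is a scaling of $F$. The second follows from the condition $F'(x)=R(x,x')F'(x')$, $\|R(x,x')-I\|\le C\|x-x'\|$ of [8], if that condition holds on $\mathcal B$ and $\eta=3Cr/2$ is in the stated range. One takes $R(x)=R(x,x_0)$ on the closure of the range of $K$, $R(x)=I$ on its orthogonal complement, and $L=2C$.

Define
$$\phi=\begin{cases}\arcsin\eta&\text{for (1.2)},\\ 0&\text{for (1.3)},\end{cases}\qquad \theta^*=2-\frac{2\phi}{\pi},\qquad \bar\nu=\min\{\nu,\tfrac12\}.$$
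For an integer $i=\sum_lb_l2^l\ge1$ with $b_l\in\{0,1\}$, let $u_i=\sum_lb_l2^{-l-1}$. This is the van der Corput sequence $\frac12,\frac14,\frac34,\frac18,\frac58,\dots$. Given $1<\theta<\theta^*$, we put $a_i=a\,u_i^{-\theta}$ for $i\ge1$ and use the steps
$$(\alpha_k)_{k\ge0}=\big(\underbrace{a_0,\dots,a_0}_{k_0\text{ times}};\ \ a_1;\ \ a_1,a_2,a_3;\ \ a_1,\dots,a_7;\ \ \dots\big). \tag{1.5}$$
The block $a_1,\dots,a_{2^n-1}$ is called *stage* $n$. The positive constants $a$ and $a_0$, chosen below, depend only on $\theta$ and $\eta$.

Under $(\mathcal A)$ and (1.4), and for sufficiently large $k_0$, we prove that $\|x_k-\hat x\|=O(k^{-\theta\bar\nu})$ (Theorem 2.7). With noisy data and a sufficiently large stopping constant, the discrepancy principle gives the error $O(\delta^{2\bar\nu/(2\bar\nu+1)})$ within $O(\delta^{-2/(\theta(2\bar\nu+1))})$ steps (Theorem 3.1). For $\theta>\theta^*$ there is a problem on which no sequence of positive steps gives $O(k^{-\theta\bar\nu})$ (Theorem 4.2). Freezing the derivative therefore multiplies the optimal exponent by exactly $1-\frac1\pi\arcsin\eta$.

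The linear ingredients have a long history. Chebyshev steps are due to Young [20] and their stable binary ordering to Lebedev and Finogenov [15]. Partial products and additive errors for that ordering are studied in [1], and low-discrepancy steps in [18]. The number $2-2\phi/\pi$ is the classical exponent of polynomial approximation at a corner; see [17] for such methods in the theory of linear iterations.

The new difficulty is nonlinear feedback. The steps are as long as $k^\theta$, while the relative size of the nonlinearity decays only like $k^{-\theta\bar\nu}$. We construct weights from the binary digits of the iteration index which show that the feedback costs only a power of $\log k$.

Section 2 contains the convergence analysis, Section 3 treats noisy data, and Section 4 gives the example that proves optimality.

## 2. Convergence analysis with the steps (1.5)

Fix one of the two methods and $1<\theta<\theta^*$. Let $\psi$ be the midpoint of $(\phi,\pi(1-\theta/2))$. In this section, $c$ and $C$, with or without subscripts, are positive constants depending only on $\theta$ and $\eta$. Condition (1.4) implies the same condition with $\bar\nu$, so in the proofs of Sections 2 and 3 we assume $\nu\le\frac12$.

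Let $h_i$ be the largest power of $2$ dividing $i$. Then $1/(2h_i)\le u_i<1/h_i$, so $a_i\le4ah_i^\theta$. For $0\le j<k$ put
$$P_{j,k}(\lambda)=\prod_{j<i<k}(1-a_i\lambda),\qquad H_{jk}=\max_{j<i<k}h_i,$$
with $P_{j,j+1}=1$ and $H_{j,j+1}=0$. For $t\ge1$ let
$$\Omega_t=\{\lambda\in\mathbb C:|\lambda|\le1,\ |\arg\lambda|\le\psi\}\cup\{\lambda\in\mathbb C:|\lambda|\le1/t\}.$$

**LEMMA 2.1.** *There is $a\in(0,1]$ such that $\sum_{0<i<k}a_i\le Ck^\theta$ and, for $0\le j<k$ and $d=k-j$,*
$$|P_{j,k}(\lambda)|\le C\,\frac{1+(H_{jk}/d)^\theta}{(1+d^\theta|\lambda|)^2}\qquad(\lambda\in\Omega_{d^\theta}). \tag{2.1}$$

*Proof.* We use the classical integral
$$\int_0^\infty\log(1+wu^{-\theta})\,du=\frac{\pi w^{1/\theta}}{\sin(\pi/\theta)},\qquad|\arg w|<\pi.$$
Taking real parts, and a limit when $\gamma=0$, gives
$$\int_0^\infty\log|1-e^{\mathrm i\gamma}u^{-\theta}|\,du=\frac{\pi\cos((\pi-|\gamma|)/\theta)}{\sin(\pi/\theta)}.$$
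By the choice of $\psi$, this is bounded above by a negative constant for $|\gamma|\le\psi$.

Put $G(\zeta)=\log(|1-\zeta|+\epsilon|\zeta|)$. Replacing the integrand by $G(e^{\mathrm i\gamma}u^{-\theta})$ increases the integral by at most $\int_0^\infty\log(1+\epsilon/|u^\theta-1|)\,du$, which tends to zero with $\epsilon$. Fix $\epsilon\in(0,1)$ so small that the integral remains uniformly negative. Note that
$$|G(\zeta)|\le C\log(1+|\zeta|). \tag{2.2}$$
Since $\theta>1$, there is $U\ge1$ such that $\int_0^{U'}G(e^{\mathrm i\gamma}u^{-\theta})\,du\le-c$ for all $U'\ge U$ and $|\gamma|\le\psi$. Take $a=U^{-\theta}$. A change of variables yields
$$\int_0^1G(a\lambda u^{-\theta})\,du\le-c|\lambda|^{1/\theta}\qquad(|\lambda|\le1,\ |\arg\lambda|\le\psi). \tag{2.3}$$

Let $P^\circ$ be the product of those factors of $P_{j,k}$ for which $h_i<d$. The corresponding steps have sum at most
$$C\sum_{2^l<d}(d2^{-l}+1)2^{l\theta}\le Cd^\theta.$$
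For $j=0$ this is the first assertion. It also gives $|P^\circ(\lambda)|\le C$ for $|\lambda|\le d^{-\theta}$.

Now let $\lambda$ be as in (2.3). Divide each interval $[2^{-l-1},2^{-l})$ with $2^l<d$ into $2^b$ equal cells. Here $b$ is fixed so large that $|(u/u')^\theta-1|\le\epsilon$ whenever $u,u'$ lie in one cell. Then
$$\log|1-a_i\lambda|\le G(a\lambda u^{-\theta})$$
for every $u$ in the cell containing $u_i$.

For a cell $J$, the condition $u_i\in J$ specifies one residue class of $i$ modulo $1/|J|$. Hence the number of such $i\in(j,k)$ differs from $d|J|$ by at most $2$. The cells cover an interval $[u_*,1)$ with $u_*\le1/d$. Averaging over each cell and using (2.2) and (2.3), we obtain
$$\begin{aligned}\log|P^\circ(\lambda)|&\le d\int_{u_*}^1G(a\lambda u^{-\theta})\,du+C\sum_{2^l<d}\log(1+4\cdot2^{l\theta}|\lambda|)\\&\le-c\,(d^\theta|\lambda|)^{1/\theta}+C\log^2(2+d^\theta|\lambda|).\end{aligned}$$
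In the last step we used $d\int_0^{u_*}|G(a\lambda u^{-\theta})|\,du\le C\log(2+d^\theta|\lambda|)$. Thus $|P^\circ(\lambda)|\le C(1+d^\theta|\lambda|)^{-3}$ on $\Omega_{d^\theta}$.

At most one $i\in(j,k)$ has $h_i\ge d$. Its factor is bounded by $C(1+(H_{jk}/d)^\theta)(1+d^\theta|\lambda|)$, and (2.1) follows. □

The influence of step $j$ on step $k$ will be measured by
$$\Gamma_{kj}=\Big(\frac{h_k}{k-j}\Big)^\theta\bigg(1+\Big(\frac{H_{jk}}{k-j}\Big)^\theta\bigg).$$
In stage $n$, single entries of this matrix are as large as $2^{n\theta}$, up to a constant. The next lemma, which is the main step, bounds its norm in a weighted space by $Cn^3$.

**LEMMA 2.2.** *For each $n\ge1$ there are positive numbers $\mu_k$, $1\le k<2^n$, such that*
$$\mu_k\ge(h_k/k)^\theta,\qquad\sum_k\mu_k\le Cn,\qquad\sum_{1\le j<k}\Gamma_{kj}\mu_j\le Cn^3\mu_k. \tag{2.4}$$

*Proof.* Put
$$\varepsilon=\frac1{4n}\Big(1-\frac1{2^\theta-1}\Big),\qquad\chi(g)=\max\{2^{-\theta g},\varepsilon\}.$$
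Then $\chi$ is nonincreasing, $\chi(1)=2^{-\theta}$, and $\sum_{g=1}^n\chi(g)\le1-c$. For $k=2^{l_1}+\dots+2^{l_p}$ with $l_1>\dots>l_p$, define
$$\mu_k=\prod_{s=1}^{p-1}\chi(l_s-l_{s+1}).$$
The first inequality in (2.4) follows by telescoping.

The integers in $[b,b+h_b)$ arise from $b$ by appending lower binary digits. Summing over the number of appended ones gives
$$\sum_{b\le j<b+h_b}\mu_j\le\mu_b\sum_{i\ge0}(1-c)^i\le C\mu_b. \tag{2.5}$$
The choices $b=1,2,\dots,2^{n-1}$ give the second inequality.

We next show that, for $1\le m<2^n$,
$$\sum_{\max\{1,m-h_m\}\le j<m}\Big(\frac{h_m}{m-j}\Big)^\theta\mu_j\le Cn\mu_m. \tag{2.6}$$
Write $h_m=2^l$ and $m'=m-2^l$. For $0\le i<l$, the integer $b=m-2^i=m'+2^{l-1}+\dots+2^i$ satisfies
$$h_b=2^i,\qquad\mu_b\le2^{-\theta(l-1-i)}\mu_m.$$
By (2.5), the indices with $2^{i-1}<m-j\le2^i$ therefore contribute at most $C\mu_m$ to (2.6). For the remaining indices, $h_m/(m-j)\le2$. If $m'>0$, they contribute at most $C\mu_{m'}\le C\mu_m/\varepsilon$, again by (2.5). If $m'=0$, they contribute at most $Cn$, and $\mu_m=1$. This proves (2.6).

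Finally, put $m_0=0$ and $m_s=2^{l_1}+\dots+2^{l_s}$. Split the last sum in (2.4) into the ranges $m_{s-1}\le j<m_s$.

For $s=p$ we have $H_{jk}<k-j$, so (2.6) bounds the contribution by $Cn\mu_k$.

For $s<p$ put $m=m_s$. Then $H_{jk}=h_m$ and $k-j<2h_m$, whence
$$\Gamma_{kj}\le C\Big(\frac{h_k}{k-m}\Big)^\theta\Big(\frac{h_m}{m-j}\Big)^\theta.$$
Moreover,
$$\mu_k\ge\varepsilon\,2^{-\theta(l_{s+1}-l_p)}\mu_m\ge\varepsilon\Big(\frac{h_k}{k-m}\Big)^\theta\mu_m.$$
By (2.6), this range contributes at most $Cn^2\mu_k$. There are at most $n$ ranges. □

We treat both methods, with exact or noisy data, in one notation. Let $S(x)=I$ for (1.2) and $S(x)=R(x)$ for (1.3). Put
$$\Psi(x)=S(x)^*(F(x)-y^\delta),\qquad M=S(\hat x)^*R(\hat x),\qquad B=K^*MK.$$
The iteration is $x_{k+1}=x_k-\alpha_kK^*\Psi(x_k)$. For $T\ge1$ define
$$\|e\|_T=\|e\|+\sqrt T\|Ke\|,\qquad[e]_T=\inf\{\|f\|+T^{-1/2}\|w\|:e=f+K^*w\}.$$
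The function $\sqrt T[e]_T$ is nondecreasing, and
$$\|e\|^2\le[e]_T\|e\|_T. \tag{2.7}$$
Splitting the spectrum of $K^*K$ at $1/T$, we obtain from (1.4)
$$x_0-\hat x=f+K^*w,\qquad\|f\|\le\rho T^{-\nu},\quad\|w\|\le\rho T^{1/2-\nu}. \tag{2.8}$$
For $x,x'\in\mathcal B$ we also have
$$F(x')-F(x)=\bar RK(x'-x),\qquad\bar R=\int_0^1R(x+t(x'-x))\,dt,\quad\|\bar R-I\|\le\eta. \tag{2.9}$$

The following lemma is a form of the standard functional calculus for sectorial operators.

**LEMMA 2.3.** *Let $(\mathcal A)$ hold, let $1\le t\le T$, and let $p$ be a real polynomial with $|p(\lambda)|\le\Lambda(1+t|\lambda|)^{-2}$ on $\Omega_t$. Then:*

(a) $\|p(B)e\|_T\le C\Lambda\sqrt{T/t}\,[e]_t$.

(b) $[p(B)e]_{T'}\le C\Lambda[e]_{T'}$ *for every $T'\ge1$.*

(c) *If $p(0)=1$ and $Q(\lambda)=(1-p(\lambda))/\lambda$, then $Q(B)K^*w=K^*w'$ for some $w'$ with*
$$\|K^*w'\|_T+T^{-1/2}\|w'\|\le C\Lambda\sqrt T\|w\|.$$

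*Proof.* We complexify the spaces, and take real parts at the end. The number $\langle Bu,u\rangle=\langle MKu,Ku\rangle$ lies in the sector $|\arg\lambda|\le\phi$. Its modulus is between $(1-\eta)^2\|Ku\|^2$ and $\frac12\|u\|^2$. Hence the spectrum of $B$ lies in the interior of $\Omega_t$.

On $\partial\Omega_t$ we have $|\lambda|\ge1/t$, and either $|\arg\lambda|\ge\psi$ or $|\lambda|=1$. Therefore
$$|\langle(\lambda-B)u,u\rangle|\ge c(\|Ku\|^2+|\lambda|\|u\|^2).$$
For $u=(\lambda-B)^{-1}(f+K^*w)$ this gives
$$T^{-1/2}\|u\|_T\le\|Ku\|+|\lambda|^{1/2}\|u\|\le C(\sqrt t\|f\|+\|w\|). \tag{2.10}$$
If $f=0$, then also
$$u=K^*w_\lambda,\qquad w_\lambda=\lambda^{-1}(MKu+w),\qquad\|w_\lambda\|\le Ct\|w\|. \tag{2.11}$$
Since $\int_{\partial\Omega_t}|p|\,|d\lambda|\le C\Lambda/t$, Cauchy's formula and (2.10) give (a). In particular, $\|p(B)\|\le C\Lambda$. This bound, together with Cauchy's formula and (2.11), gives (b).

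For (c), the integral of $\lambda^{-1}(\lambda-B)^{-1}$ over $\partial\Omega_t$ vanishes, as one sees by enlarging the contour. Thus
$$Q(B)=-\frac1{2\pi\mathrm i}\int_{\partial\Omega_t}\frac{p(\lambda)}\lambda(\lambda-B)^{-1}\,d\lambda.$$
Now use $\int_{\partial\Omega_t}|p/\lambda|\,|d\lambda|\le C\Lambda$, (2.10) and (2.11). □

Put $T_n=2^{n\theta}$. We first analyse a single stage.

**LEMMA 2.4.** *Let $(\mathcal A)$ hold. There is $c_1>0$ with the following property. Let $T=T_n$ and*
$$\omega=\|z_1-\hat x\|_T+\sqrt T\delta,\qquad(L+1/r)n^4\omega\le c_1.$$
*Then the points given by $z_{i+1}=z_i-a_iK^*\Psi(z_i)$, $1\le i<2^n$, lie in $\mathcal B$. For $1\le i\le2^n$ they satisfy $\|z_i-\hat x\|_T\le C_1\omega$ and*
$$\begin{gathered}z_i-\hat x=P_{0,i}(B)(z_1-\hat x)+K^*w_i,\\ \|K^*w_i\|_T+T^{-1/2}\|w_i\|\le C(\sqrt T\delta+Ln^4\omega^2).\end{gathered} \tag{2.12}$$

*Proof.* Put $N(x)=\Psi(x)-MK(x-\hat x)$, so that $\|N(\hat x)\|\le2\delta$. By (2.9),
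$$N(x')-N(x)=(S(x')^*\bar R-M)K(x'-x)+(S(x')-S(x))^*(F(x)-y^\delta).$$
If $x,x'\in\mathcal B$ and the three numbers $\|x-\hat x\|_T$, $\|x'-\hat x\|_T$, $\sqrt T\delta$ are at most $\varrho$, it follows that
$$\sqrt T\|N(x')-N(x)\|\le4L\varrho\|x'-x\|_T. \tag{2.13}$$

Let $g_i=K^*\Psi(z_i)$ and $d_i=N(z_{i+1})-N(z_i)$. Then $g_{i+1}=(I-a_iB)g_i+K^*d_i$, so
$$g_i=P_{0,i}(B)g_1+\sum_{1\le j<i}P_{j,i}(B)K^*d_j. \tag{2.14}$$
We compare $z_i$ with $\tilde z_i=z_1-Q_i(B)g_1$, where $Q_i=(1-P_{0,i})/\lambda$. These points satisfy
$$\tilde z_{i+1}=\tilde z_i-a_iK^*\tilde\Psi_i,\qquad\tilde\Psi_i=MK(\tilde z_i-\hat x)+N(z_1),\qquad K^*\tilde\Psi_i=P_{0,i}(B)g_1.$$
Since $\sqrt T\|\Psi(z_1)\|\le4\omega$ and $H_{0i}<i$, Lemmas 2.1 and 2.3(c) give $\|\tilde z_i-\hat x\|_T\le(C_1-1)\omega$ for some $C_1\ge2$.

Suppose that $\|z_i-\hat x\|_T\le C_1\omega$ for all $i\le k$, where $k<2^n$. These points lie in $\mathcal B$ if $C_1c_1\le1$. Put $\kappa=4LC_1\omega$ and $v_i=a_i\|g_i\|_T$. By (2.13), $\sqrt T\|d_j\|\le\kappa v_j$ for $j<k$.

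Apply Lemmas 2.1 and 2.3(a) to the terms of (2.14), with $t=i^\theta$ and $t=(i-j)^\theta$ respectively. For $i\le k$ we obtain
$$a_i\|P_{0,i}(B)g_1\|_T\le C\omega(h_i/i)^\theta,\qquad a_i\|g_i-P_{0,i}(B)g_1\|_T\le C\kappa\sum_{1\le j<i}\Gamma_{ij}v_j.$$
By Lemma 2.2, $V=\max_{i\le k}v_i/\mu_i$ satisfies $V\le C\omega+C\kappa n^3V$. Hence $V\le C\omega$ if $c_1$ is small. Summing the second estimate gives
$$\|z_{k+1}-\tilde z_{k+1}\|_T\le C\kappa n^3\omega\sum_{i\le k}\mu_i\le CLn^4\omega^2. \tag{2.15}$$
For small $c_1$ this is at most $\omega$, which closes the induction.

To obtain (2.12), write
$$z_i-\hat x=P_{0,i}(B)(z_1-\hat x)-Q_i(B)K^*N(z_1)+(z_i-\tilde z_i).$$
The middle term has the required form by Lemma 2.3(c), because $\sqrt T\|N(z_1)\|\le2\sqrt T\delta+4L\omega^2$. The last term equals $-K^*\sum_{1\le j<i}a_j(\Psi(z_j)-\tilde\Psi_j)$. By (2.13) and (2.15),
$$\sqrt T\|\Psi(z_j)-\tilde\Psi_j\|\le4\|z_j-\tilde z_j\|_T+\kappa\|z_j-z_1\|_T\le CLn^4\omega^2.$$
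Together with (2.15) and $\sum_{1\le j<i}a_j\le CT$, this proves (2.12). □

Let $\xi_n$ be the error at the beginning of stage $n$, so that $\xi_1=x_{k_0}-\hat x$. Put
$$\Phi_n=[\xi_1]_{T_n}+\sqrt{T_n}\,\delta.$$
The iterates of a stage are understood to include its first and last points.

**LEMMA 2.5.** *Let $(\mathcal A)$ hold. There are $c_2,C_2>0$ such that, if*
$$(L+1/r)\sum_{l=1}^nl^4\Phi_l\le c_2, \tag{2.16}$$
*then the stages $1,\dots,n$ remain in $\mathcal B$, and*
$$\|x-\hat x\|_{T_n}\le C_2\Phi_n\quad\text{for every iterate $x$ of stage }n, \tag{2.17}$$
$$[x-\hat x]_{T_n}\le C_2\Phi_n\quad\text{for every iterate $x$ of stages }1,\dots,n. \tag{2.18}$$

*Proof.* Let $\Pi_{l,m}=\prod_{l<i\le m}P_{0,2^i}$. For $i\le m$ and $\lambda\in\Omega_{T_m}$, Lemma 2.1 gives
$$|P_{0,2^i}(\lambda)|\le\min\{e^{CT_i|\lambda|},\ C(1+T_i|\lambda|)^{-2}\}.$$
The factors for which $T_i|\lambda|$ exceeds a suitable constant are at most $1$. The product of the others is bounded, since $T_i$ grows geometrically. Keeping the last factor separate, we get
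$$|\Pi_{l,m}(\lambda)|\le C(1+T_m|\lambda|)^{-2}\qquad(l<m,\ \lambda\in\Omega_{T_m}). \tag{2.19}$$

Put $\omega_l=\|\xi_l\|_{T_l}+\sqrt{T_l}\delta$. If Lemma 2.4 applies to the stages $1,\dots,m$, then
$$\xi_{m+1}=\Pi_{0,m}(B)\xi_1+\sum_{l=1}^m\Pi_{l,m}(B)K^*w^{(l)}, \tag{2.20}$$
where $w^{(l)}$ is the vector in (2.12) at the end of stage $l$. We estimate the term $l=m$ by (2.12), and the other terms by (2.19), Lemma 2.3(a) and (2.12). Since $T_{m+1}\le4T_m$ and $\sum_{l\le m}T_l\le CT_m$, this gives
$$\omega_{m+1}\le C_3\Big(\Phi_{m+1}+L\sum_{l=1}^m\sqrt{T_l/T_{m+1}}\;l^4\omega_l^2\Big). \tag{2.21}$$
After enlarging $C_3$, this also holds for $m=0$.

Suppose that $\omega_l\le2C_3\Phi_l$ for $l\le m$, where $m\le n$. For small $c_2$, Lemma 2.4 applies to these stages. As $\sqrt{T_l}\Phi_l$ is nondecreasing, the second term in the bracket of (2.21) is at most $4C_3^2c_2\Phi_{m+1}\le\Phi_{m+1}$. By induction, $\omega_l\le2C_3\Phi_l$ for all $l\le n$. Lemma 2.4 now gives (2.17).

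Finally, apply Lemma 2.3(b) to (2.12) and (2.20). For every iterate $x$ of the stages $1,\dots,n$,
$$[x-\hat x]_{T_n}\le C[\xi_1]_{T_n}+C\sum_{l=1}^n\sqrt{T_l/T_n}\,\big(\sqrt{T_l}\delta+Ll^4\omega_l^2\big)\le C\Phi_n.$$
This is (2.18). □

The initial constant steps serve only to ensure (2.16), and any algebraic rate suffices for that. The following argument is of the type used in [3, 16]. We take $a_0=c_0/2$, where $c_0=1-\eta$ for (1.2) and $c_0=(1-\eta)^2(1-2\eta^2)$ for (1.3).

**LEMMA 2.6.** *Let $(\mathcal A)$ and (1.4) hold, let $\delta=0$, and let all steps equal $a_0$. Then $\|x_k-\hat x\|$ is nonincreasing, and there is $\beta=\beta(\eta,\nu)>0$ such that*
$$\|x_k-\hat x\|^2\le8\rho^2(k+1)^{-\beta}.$$

*Proof.* Put $e_k=x_k-\hat x$, $E_k=\|e_k\|^2$ and $b_k=\|Ke_k\|$. By (2.9),
$$\|\Psi(x_k)\|\le4b_k,\qquad\langle\Psi(x_k),Ke_k\rangle\ge c_0b_k^2.$$
For (1.3), the second inequality holds because $\bar RKe_k$ and $R(x_k)Ke_k$ have length at least $(1-\eta)b_k$ and form an angle of at most $2\arcsin\eta$. Consequently
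$$E_{k+1}\le E_k-\tfrac12c_0^2b_k^2. \tag{2.22}$$

Let $0<\beta\le\min\{\frac12,2\nu\}$. The assertion holds for $k=0$. Suppose that it first fails at $k+1$, and put $\bar E=8\rho^2(k+1)^{-\beta}$. Then $\bar E/2\le E_k\le\bar E$. By (2.22) and the Cauchy–Schwarz inequality on the ranges $2^l\le j+1<2^{l+1}$,
$$\sum_{j<k}b_j\le C\rho\sum_{2^l\le k}2^{l(1-\beta)/2}\le C\sqrt{(k+1)\bar E},$$
with $C$ independent of $\beta$. Using (2.8) with $T=k+1$, we can therefore write $e_k=f+K^*w$ with
$$\|f\|\le\tfrac12\|e_k\|,\qquad\|w\|\le C\sqrt{(k+1)\bar E}.$$
Taking the inner product with $e_k$ gives $E_k/2\le b_k\|w\|$, so $b_k^2\ge c\bar E/(k+1)$. By (2.22),
$$E_{k+1}\le\bar E\Big(1-\frac{c_3}{k+1}\Big).$$
For $\beta\le c_3$ this is at most $8\rho^2(k+2)^{-\beta}$, a contradiction. □

**THEOREM 2.7.** *Let $(\mathcal A)$ and (1.4) hold and let $1<\theta<\theta^*$. There is $\bar k=\bar k(\theta,\eta,L,r,\rho,\nu)$ such that, for $k_0\ge\bar k$, the iterates of (1.2) or (1.3) with the steps (1.5) remain in $\mathcal B$ and satisfy*
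$$\|x_k-\hat x\|\le\tilde Ck^{-\theta\bar\nu},\qquad\|F(x_k)-y\|\le\tilde Ck^{-\theta(\bar\nu+1/2)}\qquad\text{for all }k\ge1.$$
*The constant $\tilde C$ depends only on these parameters and on $k_0$.*

*Proof.* On $\mathcal B$ we have $\|\Psi\|\le2r+2$ whenever $\delta\le1$. Put $\rho_1=2\rho+(2r+2)k_0$. By (2.8) and Lemma 2.6,
$$[x_k-\hat x]_T\le\rho_1T^{-\nu}\quad(k\le k_0,\ T\ge1),\qquad\|\xi_1\|\le3\rho k_0^{-\beta/2}. \tag{2.23}$$
Hence, for $0<s<1$,
$$\sum_{l\ge1}l^4[\xi_1]_{T_l}\le(3\rho k_0^{-\beta/2})^{1-s}\rho_1^s\sum_{l\ge1}l^4T_l^{-s\nu}. \tag{2.24}$$
With $s=\beta/8$, the right side tends to zero as $k_0\to\infty$. Choose $\bar k$ so that it is at most $c_2/(2L+2/r)$ for $k_0\ge\bar k$.

Then (2.16) holds for every $n$. Each iterate $x_k$ of stage $n$ satisfies $\|x_k-\hat x\|_{T_n}\le C_2\rho_1T_n^{-\nu}$ and $k\le k_0+2^{n+1}$. Together with (2.9), this proves both estimates for $k\ge k_0$. Enlarging $\tilde C$ covers $k<k_0$. □

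**REMARK 2.8.** The source element need not be small, and one sequence (1.5) serves all problems with the same parameters. Each iteration uses one evaluation of $F$ and one application of an adjoint. No momentum, line search or fractional power is needed. We have not optimized the constants, and our bounds for them deteriorate as $\theta\to\theta^*$.

## 3. Convergence rate with noisy data

Let $x_k^\delta$ be the iterates with $y$ replaced by $y^\delta$. We stop at the first index $k_*$ for which
$$\|F(x_{k_*}^\delta)-y^\delta\|\le\tau\delta. \tag{3.1}$$

**THEOREM 3.1.** *Let the assumptions of Theorem 2.7 hold, with $k_0\ge\bar k$. There are $\tau_0=\tau_0(\theta,\eta)$ and $\delta_0>0$ such that, for $\tau\ge\tau_0$ and $0<\delta\le\delta_0$, the iterates remain in $\mathcal B$ until (3.1) is met, and*
$$k_*\le\tilde C\delta^{-\frac2{\theta(2\bar\nu+1)}},\qquad\|x_{k_*}^\delta-\hat x\|\le\tilde C\delta^{\frac{2\bar\nu}{2\bar\nu+1}}.$$
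*Here $\delta_0$ and $\tilde C$ depend only on $\theta,\eta,L,r,\rho,\nu,k_0$ and $\tau$.*

*Proof.* The map $\Psi$ is Lipschitz on $\mathcal B$, uniformly for $\delta\le1$, and changes by at most $2\delta$ when $y$ is replaced by $y^\delta$. The first $k_0$ exact iterates lie within $r/2$ of $\hat x$. For small $\delta$, the corresponding noisy iterates therefore lie in $\mathcal B$ and differ from them by $O(\delta)$. Since $\sqrt8<3$, both (2.23) and (2.24) remain valid for the noisy iterates.

Let $n$ be the first positive integer with $\rho_1T_n^{-\nu}\le\sqrt{T_n}\delta$, and put $T=T_n$. For small $\delta$,
$$T\le4(\rho_1/\delta)^{2/(2\nu+1)},\qquad\Phi_n\le2\sqrt T\delta. \tag{3.2}$$
Moreover, $\sum_{l\le n}l^4\sqrt{T_l}\delta\le Cn^4\sqrt T\delta\to0$ as $\delta\to0$. Thus (2.16) holds if $\delta_0$ is small.

By (2.9), (2.17) and (3.2), the residual at the beginning of stage $n$ is at most $(4C_2+1)\delta$. Take $\tau_0=4C_2+1$. The iteration then stops no later than that point, so $k_*\le k_0+2^n$. With (3.2), this is the first estimate.

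Put $e=x_{k_*}^\delta-\hat x$. By (2.18), or by (2.23) if $k_*\le k_0$, we have $[e]_T\le C\sqrt T\delta$. By (2.9) and (3.1), $\|Ke\|\le(\tau+1)\delta/(1-\eta)$. Now (2.7) gives
$$\|e\|^2\le C\sqrt T\delta\Big(\|e\|+\frac{\tau+1}{1-\eta}\sqrt T\delta\Big).$$
Hence $\|e\|=O(\sqrt T\delta)$, and the second estimate follows from (3.2). □

**REMARK 3.2.** For $\nu\le\frac12$, this error order is optimal already for linear equations [5]. For method (1.3), the exponent in the bound on $k_*$ can be made arbitrarily close to half of the exponent in [10].

## 4. Example

We show that the exponent $\theta^*\bar\nu$ cannot be exceeded. Fix one of the two methods, an admissible $\eta$, $\nu>0$ and $\theta>\theta^*$.

**EXAMPLE 4.1.** For (1.2), choose $0<\phi_0<\phi$ such that $\theta_0=2-2\phi_0/\pi<\theta$. For (1.3), take $\phi_0=0$ and $\theta_0=2$. Choose $\nu'>\bar\nu$ with $\theta_0\nu'<\theta\bar\nu$. Put $\zeta_0=e^{\mathrm i\phi_0}\cos\phi_0$, so that $|\zeta_0-1|=\sin\phi_0<\eta$.

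Let $X=Y=\mathbb R\times L^2((0,s_1);\mathbb C)$, regarded as a real Hilbert space, and denote the variable in $(0,s_1)$ by $s$. Let $\sigma:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to $1$ near $0$. Put $\zeta(t)=1+\sigma(t)(\zeta_0-1)$ and
$$(f_0,w)=\begin{cases}(s^{\nu'-1/2},\,0)&\text{if }\nu\le\frac12,\\ (0,\,s^{\nu'-1})&\text{if }\nu>\frac12.\end{cases}$$
Define, on all of $X$,
$$F(t,f)=\big(t/3,\ \zeta(t)\sqrt s\,(f-f_0)+\sigma(t)w\big),$$
and take $x_0=(1,f_0)$, $\hat x=0$ and $y=F(0)$.

Then $K(t,f)=(t/3,\sqrt sf)$ and $F'(t,f)=R(t,f)K$, where
$$R(t,f)(b,h)=\Big(b,\ \zeta(t)h+3b\big[\zeta'(t)\sqrt s\,(f-f_0)+\sigma'(t)w\big]\Big).$$
On the ball of radius $r=4$, the map $R$ is Lipschitz and $\|R-I\|\le\sin\phi_0+o(1)$ as $s_1\to0$. Also $\|f_0\|\to0$. Thus $(\mathcal A)$ holds for small $s_1$. Condition (1.4) holds with $v=(9^\nu,s^{-\nu}f_0)\in X$.

**THEOREM 4.2.** *In Example 4.1, every sequence of positive steps $(\alpha_k)$ gives*
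$$\limsup_{k\to\infty}k^{\theta\bar\nu}\|x_k-\hat x\|=\infty.$$

*Proof.* We may assume that $x_k=(t_k,f_k)\to0$, since otherwise there is nothing to prove. Recall that $\zeta\equiv1$ in the case of (1.3). For both methods, therefore,
$$f_{k+1}=f_k-\alpha_k\big[s\zeta(t_k)f_k+s(\zeta_0-\zeta(t_k))f_0+(\sigma(t_k)-1)\sqrt s\,w\big].$$
It follows that $f_k=p_k(s)s^{\nu'-1/2}$ with a complex polynomial $p_k$. If $\nu\le\frac12$, then $p_k(0)=1$. If $\nu>\frac12$, then
$$p_k(0)=\sum_{j<k}\alpha_j(1-\sigma(t_j))\ge\alpha_0>0\qquad(k\ge1).$$
Since $t_k\to0$, there is $k_1\ge1$ such that
$$p_{k+1}(s)=(1-\alpha_k\zeta_0s)p_k(s)\qquad(k\ge k_1). \tag{4.1}$$
Choose $s_2\in(0,s_1]$ such that $p_{k_1}$ has no zero on $[0,s_2]$.

Let $dm(u)=\frac2\pi(1+u^2)^{-1}du$ on $(0,\infty)$. For $b>0$, the function $\log|1+bz^{\theta_0}|$ is harmonic in $\operatorname{Re}z>0$ and has logarithmic growth. It is continuous up to the boundary, apart from two logarithmic singularities when $\theta_0=2$. Poisson's formula at $z=1$ gives
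$$\int_0^\infty\log|1-be^{\mathrm i\phi_0}u^{\theta_0}|\,dm(u)=\log(1+b).$$
For $u\ge1$ the integrand is at most $\log(1+b)+2\log u$. Hence, for $U\ge2$,
$$\int_0^U\log|1-be^{\mathrm i\phi_0}u^{\theta_0}|\,dm(u)\ge-C\frac{\log U}U, \tag{4.2}$$
where $C$ is an absolute constant. In particular, it does not depend on $b$.

For large $k$, take $U=k\log k$ and $\epsilon=s_2U^{-\theta_0}$. Applying (4.2) to each factor in (4.1), we find
$$\int_0^U\log|p_k(\epsilon u^{\theta_0})|\,dm(u)\ge-C',$$
with $C'$ independent of $k$. The substitution $s=\epsilon u^{\theta_0}$ gives
$$\|f_k\|^2\ge\epsilon^{2\nu'}\int_0^U|p_k(\epsilon u^{\theta_0})|^2W(u)\,dm(u),\qquad W(u)=\frac{\pi\theta_0}2u^{2\nu'\theta_0-1}(1+u^2).$$
The function $\log W$ is $m$-integrable, and $\frac12\le m((0,U))\le1$. By Jensen's inequality, the last integral is bounded below by a positive constant independent of $k$. Thus
$$\|x_k-\hat x\|\ge c'(k\log k)^{-\theta_0\nu'}$$
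for some $c'>0$ and all large $k$. Since $\theta_0\nu'<\theta\bar\nu$, the assertion follows. □

**REMARK 4.3.** The problem in Theorem 4.2 is chosen before the steps. The theorem therefore covers every adaptive rule with positive steps, including those of [7, 8, 16]. Together with Theorem 2.7, it identifies $\theta^*\bar\nu$ as the supremum of the exponents that can be guaranteed under $(\mathcal A)$ and (1.4). We do not decide whether the supremum is attained.
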